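# THE $\sqrt n$ PRICE OF LINEAR CONVERGENCE WITH INEXACT ORACLES FOR CONVEX AND LOWER-$\mathscr C^2$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of locating an approximately critical point of a function on a convex compact subset of $\mathbb R^n$, when values and subgradients carry bounded errors that do not vanish. If the subgradient errors are at most $\bar\varepsilon$, criticality of order $\bar\varepsilon$ can be reached in the limit. We show that the best level reachable at a linear rate is of order $\sqrt n\,\bar\varepsilon$. For convex and lower-$\mathscr C^2$ functions, a randomized proximal method that is given $\bar\varepsilon$ and a convexification parameter converges R-linearly, with high probability, to an $O(\sqrt n\,\bar\varepsilon)$-critical point. In the convex case, the number of oracle calls needed to come within $\Delta$ of such a point is polynomial in $n$ and logarithmic in the other data. Conversely, suppose that function values may be inexact, that $1\le K\le\sqrt n/25$, and that $\Delta$ is small enough. Then every randomized method needs $(\log(1/\Delta))^{\Omega(n/K^2)}$ calls to reach the level $K\bar\varepsilon$ on some smooth convex function, even in the weaker sense of Goldstein.

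**Keywords:** Nonsmooth optimization, inexact oracles, bundle methods, proximal point, Goldstein subdifferential, oracle complexity.

**AMS subject classification:** Primary, 90C25, 90C60; Secondary, 90C26, 49J52, 65K10.

## 1. Introduction

This paper concerns the problem
$$\min\{f(x):x\in C\},\tag{1}$$
where $C\subset\mathbb R^n$ is convex and compact and $f$ is known only through an *inexact oracle*. The oracle returns function values with error at most $\bar\sigma$ and subgradients with error at most $\bar\varepsilon$. Neither error can be reduced by the user.

For this setting, Hare, Sagastizábal and Solodov [HSS12] proposed a proximal bundle method with noise attenuation. They obtain a cluster point $x$ such that
$$0\in\partial^G_\Delta(f+\mathtt i_C)(x)+B_{\bar\varepsilon}(0),$$
where $\partial^G_\Delta$ is the Goldstein subdifferential and $\Delta$ is the limiting radius of the bundle. As they point out, the inclusion says little unless $\Delta$ is small, and their Section 6.4 is devoted to shrinking it. We ask how fast this can be done. For a convex function and an exact oracle, cutting planes shrink $\Delta$ geometrically. What level of criticality is compatible with that speed when the oracle is inexact?

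The answer is a level of order $\sqrt n\,\bar\varepsilon$.

- For convex $f$ and known $\bar\varepsilon$, a randomized method comes within $\Delta$ of a $400\sqrt n\,\bar\varepsilon$-critical point with probability at least $1-e^{-3n}$. Its number of calls is polynomial in $n$ and linear in $\log(1/\Delta)$ (Theorem 5.3). For lower-$\mathscr C^2$ functions with a known convexification parameter, the same holds with $1200$ in place of $400$, after an initial phase whose cost does not depend on $\Delta$ (Corollary 5.4).
- Let $C=[-R,R]^n$, $\bar\sigma>0$ and $1\le K\le\sqrt n/25$, and suppose that $\Lambda:=\ln(\min\{R,\bar\sigma/\bar\varepsilon\}/\Delta)\ge n^6$. Then every method, randomized or not, needs more than $\Lambda^{n/(100K)^2}$ calls to reach the level $K\bar\varepsilon$ on some smooth convex function (Theorem 6.4).

In particular, no method whose cost is polynomial in $n$ and $\log(1/\Delta)$ can guarantee a level $o(\sqrt n)\,\bar\varepsilon$. Any fixed multiple of $\bar\varepsilon$ requires exponentially many calls in the dimension. The obstruction is one of cost, since $O(\bar\varepsilon)$ can be reached with a number of calls polynomial in $1/\Delta$ (Remark 2.3).

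Non-vanishing errors have been studied for subgradient methods in [SZ98, NB10, BLMP24], for bundle methods in [Kiw06, Nol13, HSS16], and for gradient sampling in [BCZ26]. These works analyze particular algorithms. For accuracy in *function value*, convex cutting-plane methods retain their speed down to an error of order $\bar\varepsilon\operatorname{diam}C$; see [GGD23]. The factor $\sqrt n$ is thus specific to criticality.

Our algorithm builds on two earlier ideas. Hare and Planiden [HP16] compute a proximal point up to the noise level, using exact values. Lemma 2.1 is a variant that uses no values and relies on the classical center-of-gravity method. Proximal steps with geometrically decreasing parameters come from the recursive regularization of Allen-Zhu [AZ18]; see also [DD18, FSS+19, LOZ23]. In those analyses the errors of all stages add up, so with persistent noise the bound deteriorates as $\Delta\to0$. The new ingredient here is a random choice of center. A volume argument in the space of subgradients then shows that only $O(n)$ stages contribute, however many are performed.

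Lower bounds are known for other questions, including inexact values without gradients [RL16], gradient methods with relative errors [VG26], and nonconvex Lipschitz functions with exact oracles [KS21, Kor26]. Our proof follows the usual plan of releasing random information slowly [NY83, CDHS20]. Its nested resets recall the Klee–Minty cube [KM72]. The difficulty particular to our setting is that an error of norm $\bar\varepsilon$ can conceal only a small part of a gradient of norm $K\bar\varepsilon$. To our knowledge, neither side of the $\sqrt n$ threshold was known.

The rest of this section fixes notation. Section 2 constructs two proximal subroutines, and Section 3 explains how noise is attenuated. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bound, and Section 7 concludes.

### 1.1. General notation and assumptions

Except in Subsection 5.3, we assume that
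$$\boxed{\ f\text{ is convex and finite on an open convex set containing }C.\ }\tag{2}$$
We set $F:=f+\mathtt i_C$, where $\mathtt i_C$ is the indicator function, so that $\partial F=\partial f+N_C$. The diameter of $C$ is $D>0$. The norm is Euclidean, $B_r(x)$ is a closed ball, and $\partial_\tau F$ is the $\tau$-subdifferential of Convex Analysis. The proximal point of $y$ is
$$p_t(y):=\arg\min\Big\{F(x)+\tfrac1{2t}|x-y|^2\Big\}.$$
Constants in $O(\cdot)$ are absolute. We often use the identity
$$|v'|^2+|v-d|^2=|v|^2+|v'-d|^2+2\langle v'-v,d\rangle.\tag{3}$$

### 1.2. Inexact oracles and approximate criticality

At a point $x$, the oracle returns $(f_x,g_x)$ with
$$|f_x-f(x)|\le\bar\sigma,\qquad g_x\in\partial f(x)+B_{\bar\varepsilon}(0),\qquad |g_x|\le G,\tag{4}$$
where $G\ge2\bar\varepsilon>0$. The cost of a method is its number of oracle calls.

A point $p\in C$ is *$\eta$-critical* if $\operatorname{dist}(0,\partial F(p))\le\eta$. There are two natural requirements on an output $x$:
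$$x\text{ is within }\Delta\text{ of an }\eta\text{-critical point},\tag{5}$$
$$0\in\partial^G_\Delta F(x)+B_\eta(0),\qquad\text{where}\quad \partial^G_\Delta F(x):=\operatorname{conv}\bigcup_{x'\in B_\Delta(x)}\partial F(x').\tag{6}$$
The enlargement in (6) is due to Goldstein [Gol77]. Clearly (5) implies (6).

Our upper bounds establish (5), and they allow errors chosen adaptively by an adversary. Our lower bound rules out (6), with an oracle that is a fixed function of $x$.

## 2. Bundle method ingredients

From now on, $\kappa:=\sqrt2\,\bar\varepsilon$.

### 2.1. Model functions

Fix $y\in C$ and $t>0$. An oracle call at $x\in C$ defines the quadratic cut
$$\ell_x(z):=\langle a_x,z-x\rangle+\tfrac1{2t}|z-x|^2,\qquad a_x:=g_x+(x-y)/t.$$

The procedure $\mathtt{Prox}(y,t)$ starts at $x^1:=y$. After $k$ calls, it forms the model $\mathscr M^k:=\max_{j\le k}\ell_{x^j}$ and computes its minimizer $z^k$ over $C$. If $\mathscr M^k(z^k)\ge-\bar\varepsilon^2t/2$, it returns $z^k$. Otherwise, $x^{k+1}$ is the centroid of
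$$Z^k:=\{z\in C:\mathscr M^k(z)\le0\}.$$
In this subsection, centroids and volumes are relative to the affine hull of $C$.

**Lemma 2.1** (Inexact proximal point). *The procedure $\mathtt{Prox}(y,t)$ makes $O(n\log(G/\bar\varepsilon))$ calls and returns $z\in C$ with $|z-p_t(y)|\le\kappa t$.*

*Proof.* Let $p:=p_t(y)$, so that $(y-p)/t\in\partial F(p)$. Monotonicity of $\partial F$ and (4) give
$$\langle a_x,x-p\rangle\ge|x-p|^2/t-\bar\varepsilon|x-p|.$$
Hence $\ell_x(p)\le\bar\varepsilon|x-p|-|x-p|^2/(2t)\le\bar\varepsilon^2t/2$. The model is $1/t$-strongly convex, so at termination
$$\tfrac1{2t}|z^k-p|^2\le\mathscr M^k(p)-\mathscr M^k(z^k)\le\bar\varepsilon^2t.$$

To count the calls, suppose that the procedure has not stopped at step $k$. Each cut after the first has confined the level set to a half-space through its centroid. Such a half-space contains at most a fraction $1-1/e$ of the volume [Grü60]. Thus $\operatorname{vol}Z^k\le(1-1/e)^{k-1}\operatorname{vol}Z^1$.

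On the other hand, all the $x^j$ lie in $Z^1\subset B_{2tG}(y)$. So $|a_{x^j}|\le3G$, and $\mathscr M^k\le20tG^2$ on $Z^1$. By convexity, $Z^k$ contains $(1-\lambda)z^k+\lambda Z^1$ for $\lambda:=\bar\varepsilon^2/(\bar\varepsilon^2+40G^2)$. Therefore $\lambda^n\le(1-1/e)^{k-1}$, which bounds $k$. □

### 2.2. Refined proximal steps

A pair $(p,v)$ is a *witness for $z$ at scale $T$* if
$$v\in\partial F(p)\quad\text{and}\quad|z-p|\le\kappa T.$$
Witnesses are used only in the analysis. The aim is to reduce their scale while keeping $|v|$ small.

**Lemma 2.2** (Refined step). *Let $y\in C$, $T>0$, and let $\rho\ge1$ be an integer. There is a procedure $\mathtt{Ref}(y,T,\rho)$ that uses $\mathtt{Prox}$ $1+\rho^2$ times and returns a point of $C$ having a witness $(p^+,v^+)$ at scale $T/\rho$, with*
$$|v^+-(y-p^+)/T|\le4\kappa.\tag{7}$$
*Moreover, every witness $(p,v)$ for $y$ at scale $T$ satisfies*
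$$|v^+|^2\le|v|^2+25\kappa^2.\tag{8}$$

*Proof.* Let $\Phi:=F+|\cdot-y|^2/(2T)$ and $t:=T/\rho$. Compute $y^0:=\mathtt{Prox}(y,T)$, which is within $\kappa T$ of the minimizer $q^0$ of $\Phi$. For $i=1,\dots,\rho^2$, compute
$$y^i:=\mathtt{Prox}\Big(\frac{y+\rho y^{i-1}}{1+\rho},\frac T{1+\rho}\Big).$$
This point is within $\kappa t$ of the minimizer $q^i$ of $\Phi+|\cdot-y^{i-1}|^2/(2t)$. With $w^i:=(y^{i-1}-q^i)/t\in\partial\Phi(q^i)$, minimality gives
$$\Phi(q^i)+\tfrac t2|w^i|^2\le\Phi(q^{i-1})+\tfrac1{2t}|q^{i-1}-y^{i-1}|^2.$$
Summing, and using that $q^0$ minimizes $\Phi$, we obtain $\sum_i|w^i|^2\le2\rho^2\kappa^2$. So some $|w^i|$ is at most $\sqrt2\kappa$.

The procedure returns the $y^i$ for which $|y^{i-1}-y^i|$ is smallest. Each $(y^{i-1}-y^i)/t$ is within $\kappa$ of $w^i$, so the selected index has $|w^i|\le(\sqrt2+2)\kappa$. Thus (7) holds with $p^+:=q^i$ and $v^+:=w^i+(y-q^i)/T$.

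For (8), let $d:=(p-p^+)/T$. Then $|v^+-d|\le5\kappa$, and $\langle v^+-v,d\rangle\le0$ by monotonicity. Now apply (3). □

**Remark 2.3.** A minimizer of $F$, paired with $v=0$, is a witness for every point of $C$ at scale $D/\kappa$. So a single refined step with $\rho=\lceil D/\Delta\rceil$ achieves (5) with $\eta=5\kappa$. Its cost is proportional to $(D/\Delta)^2$.

## 3. Explanation of noise attenuation

Repeating refined steps with a fixed $\rho$ reduces the scale geometrically, but (8) then lets the error grow at every step. To stop this growth, we generate many candidates for the next center. The parameters are
$$s:=\lceil270\sqrt n\,\rceil,\quad P:=12s^2,\quad H:=4Ps,\quad\rho:=nPHs^2,\quad S:=s\kappa,\quad\gamma:=(48\kappa)^2.\tag{9}$$

Throughout this section, $z^0\in C$ has a witness $(p^0,v^0)$ at scale $T$ with $|v^0|\le S$. The *trial path* is
$$z^i:=\mathtt{Ref}(z^{i-1},T,\rho),\qquad d^i:=(z^{i-1}-z^i)/T,\qquad i=1,\dots,P.\tag{10}$$
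Let $\bar d$ be the mean of the $d^i$. Let $(p^i,v^i)$ be the witnesses from Lemma 2.2, and put $e^i:=(p^{i-1}-p^i)/T$. By (7) and the definition of a witness,
$$|v^i-e^i|\le5\kappa,\qquad|v^i-d^i|\le5\kappa,\qquad|d^i-e^i|\le2\kappa.\tag{11}$$

Convexity gives $F(p^{i-1})\ge F(p^i)+T\langle v^i,e^i\rangle$ and $F(p^P)\ge F(p^0)-T\sum_i\langle v^0,e^i\rangle$. Adding these inequalities yields $\sum_i\langle v^i-v^0,e^i\rangle\le0$. Hence, by (3),
$$\frac1P\sum_{i=1}^P\big(|v^i|^2+|v^0-e^i|^2\big)\le|v^0|^2+25\kappa^2.\tag{12}$$
In particular, the mean of the $|e^i|$ is at most $3S$, and so
$$|p^i-p^0|\le3PST\qquad\text{for all }i.\tag{13}$$

The algorithm tests whether the observed steps are scattered:
$$\frac1P\sum_{i=1}^P|d^i-\bar d|^2>100\kappa^2.\tag{14}$$
If they are, it takes a step with a larger proximal parameter, in the spirit of the noise attenuation in [Kiw06, HSS12].

**Proposition 3.1** (Scattered path). *If (14) holds, then $\mathtt{Ref}(z^0,HT,H\rho)$ has a witness $(p^+,v^+)$ at scale $T/\rho$ with $|v^+|\le|v^0|$ and $|p^+-p^0|\le2HST$.*

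*Proof.* The mean minimizes the sum of squared deviations, so the root mean square of $|d^i-v^0|$ exceeds $10\kappa$. By (11), that of $|e^i-v^0|$ exceeds $8\kappa$. By (12), some $i$ has $|v^i|^2\le|v^0|^2-39\kappa^2$.

By (13), $|z^0-p^i|\le4PST=\kappa HT$. So $(p^i,v^i)$ is a witness for $z^0$ at scale $HT$, and (8) gives $|v^+|\le|v^0|$. Finally, (7) gives $|p^+-p^0|\le HT(S+4\kappa)+\kappa T\le2HST$. □

If (14) fails, call an index $i\in\{1,\dots,P\}$ *steady* when
$$\frac1{i-l}\sum_{j=l+1}^i|d^j-\bar d|\le20\kappa\qquad\text{for all }0\le l<i.\tag{15}$$
The algorithm can check this condition. For $l<i$, define the chord $c^{li}:=(p^l-p^i)/((i-l)T)$.

**Proposition 3.2** (Steady path). *If (14) fails, at least $P/2$ indices are steady. For steady $i$ and $m$, and $0\le l<i$,*
$$|v^m-c^{li}|\le47\kappa\qquad\text{and}\qquad|v^i|^2\le|v^0|^2+\gamma.\tag{16}$$

*Proof.* We have $\sum_j|d^j-\bar d|\le10\kappa P$. Take the largest unsteady index $i$, remove a window $(l,i]$ violating (15), and repeat on the indices that remain. The removed windows are disjoint and cover all unsteady indices. Each has mean above $20\kappa$, so their total length is at most $P/2$.

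By (11) and (15), $|v^m-\bar d|\le25\kappa$ and $|c^{li}-\bar d|\le22\kappa$. This proves the first inequality in (16). The second follows from (3) with $d=c^{0i}$, because $\langle v^i-v^0,c^{0i}\rangle\le0$ by monotonicity. □

## 4. An inexact algorithm

**Randomized Proximal Localization Method.**

**Oracle.** An oracle satisfying (4) is given, together with $\bar\varepsilon$. Function values are not used.

**Step 0 (initialization).** Choose $\hat x^0\in C$ and $\Delta\ge0$. Fix the parameters (9), and set $T^0:=D/\kappa$ and $k:=0$.

**Step 1 (stopping criterion).** If $\kappa T^k\le\Delta$, return $\hat x^k$.

**Step 2 (trial path).** Compute (10) with $z^0=\hat x^k$ and $T=T^k$.

**Step 3 (noise attenuation).** If (14) holds, set $\hat x^{k+1}:=\mathtt{Ref}(\hat x^k,HT^k,H\rho)$ and go to Step 5.

**Step 4 (random center).** Draw a steady index $i$ uniformly at random, and set $\hat x^{k+1}:=z^i$.

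**Step 5 (loop).** Set $T^{k+1}:=T^k/\rho$, increase $k$ by 1, and go to Step 1. □

## 5. Convergence analysis

Each center $\hat x^k$ has a witness $(\hat p^k,\hat v^k)$ at scale $T^k$. We take $\hat p^0\in\arg\min F$ and $\hat v^0=0$. The later witnesses are those supplied by Lemma 2.2.

We shall see that a random step falls into one of two cases. Either the new error is bounded in terms of an earlier one, regardless of what happened in between, or a certain set of subgradients is likely to lose most of its volume.

### 5.1. Localization in the space of subgradients

With $\beta:=\kappa/(nPs)$, define the convex compact set
$$\mathscr K(p,T):=\big(\partial_{8HS^2T}F(p)\cap B_S(0)\big)+B_\beta(0).$$

**Lemma 5.1** (Nested sets). *If $v\in\partial F(p)$, $|v|\le S$, and $p^+\in C$ satisfies $|p^+-p|\le2HST$, then $\mathscr K(p^+,T/\rho)\subset\mathscr K(p,T)$.*

*Proof.* Let $\tau:=8HS^2T$, and take $u\in\partial_{\tau/\rho}F(p^+)$ with $|u|\le S$. For every $x$,
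$$F(x)\ge F(p^+)+\langle u,x-p^+\rangle-\tau/\rho\ge F(p)+\langle u,x-p\rangle+\langle v-u,p^+-p\rangle-\tau/\rho.$$
Each of the last two terms is at least $-\tau/2$, so $u\in\partial_\tau F(p)$. □

By Proposition 3.1 and (13), the lemma applies to both Step 3 and Step 4 whenever $|\hat v^k|\le S$.

**Lemma 5.2** (Two cases). *In the setting of Section 3, suppose that (14) fails and $|v^0|^2+\gamma\le S^2$. Let $\mathscr R$ be a convex compact set containing $\mathscr K(p^0,T)$. Then at least one of the following holds.*

*(a) $|v^i|^2\le|u|^2+\gamma$ for every steady $i$ and every $u\in\mathscr R$.*

*(b) At least half of the steady indices satisfy $\operatorname{vol}\mathscr K(p^i,T/\rho)\le(\operatorname{vol}\mathscr R)/s$.*

*Proof.* Let $I$ be the set of steady indices. Write $\mathscr K^i:=\mathscr K(p^i,T/\rho)$ and $V:=\operatorname{vol}\mathscr R>0$. For $i\in I$, (16) gives $|v^i|\le S$, so $v^i\in\mathscr K^i\subset\mathscr R$.

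Suppose first that $\operatorname{vol}(\mathscr K^l\cap\mathscr K^i)\ge V/P$ for some $l<i$ in $I$, and let $c:=c^{li}$. Adding two approximate subgradient inequalities shows that, for $u\in\mathscr K^l$ and $u'\in\mathscr K^i$,
$$\langle u-u',p^l-p^i\rangle\ge-16HS^2T/\rho-2\beta|p^l-p^i|.$$
Also $|c|\le2S$ by (16). So the oscillation of $\langle\cdot,c\rangle$ on $\mathscr K^l\cap\mathscr K^i$ is at most
$$\omega:=16HS^2/\rho+4\beta S=20\kappa^2/(nP).$$

Let $W$ be the oscillation of $\langle\cdot,c\rangle$ on $\mathscr R$. We claim that $W\le20\kappa^2$, which is trivial if $c=0$. Otherwise, let $\alpha$ be the largest $(n-1)$-volume of a section of $\mathscr R$ orthogonal to $c$. The set $\mathscr R$ contains a double cone over that section of total height $W/|c|$, so $V\ge\alpha W/(n|c|)$. The intersection lies in a slab of width $\omega/|c|$, so $V/P\le\alpha\omega/|c|$. Hence $W\le nP\omega=20\kappa^2$.

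For $m\in I$ and $u\in\mathscr R$, (3) and (16) now give
$$|v^m|^2\le|u|^2+(47\kappa)^2+2W\le|u|^2+\gamma.$$
This is (a).

Suppose instead that all pairwise intersections have volume below $V/P$. Let $\varphi$ be the average over $i\in I$ of the characteristic functions of the $\mathscr K^i$. By the Cauchy–Schwarz inequality,
$$\Big(\int\varphi\Big)^2\le V\int\varphi^2\le V^2\Big(\frac1P+\frac1{|I|}\Big)\le\frac{3V^2}P=\Big(\frac V{2s}\Big)^2.$$
So the mean volume is at most $V/(2s)$, and (b) follows from Markov's inequality. □

### 5.2. Convex functions

**Theorem 5.3** (Linear rate at level $\sqrt n\,\bar\varepsilon$). *Apply the method of Section 4 to a function satisfying (2). With probability at least $1-e^{-3n}$,*
$$|\hat v^k|\le270\sqrt n\,\kappa\le400\sqrt n\,\bar\varepsilon\qquad\text{for all }k.$$
*On this event the following hold, with $\eta=400\sqrt n\,\bar\varepsilon$.*

*(i) If $0<\Delta\le D/2$, the output satisfies (5), and the number of calls is*
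$$O\big(n^{13}\log(G/\bar\varepsilon)\log(D/\Delta)\big).$$

*(ii) If $\Delta=0$, the centers converge R-linearly to an $\eta$-critical point.*

*Proof.* For the analysis, we maintain a reference set $\mathscr R$, a reference vector $u$, and two counters $\mathtt A$ and $\mathtt E$. Initially $\mathscr R=\mathscr K(\hat p^0,T^0)$, $u=0$, and $\mathtt A=\mathtt E=0$.

Call iteration $k$ *costly* if it reaches Step 4 and case (a) of Lemma 5.2 fails for $\mathscr R$. After a costly iteration, increase $\mathtt A$ by 1. If, in addition,
$$\operatorname{vol}\mathscr K(\hat p^{k+1},T^{k+1})\le(\operatorname{vol}\mathscr R)/s,$$
then *renew* the reference: set $\mathscr R:=\mathscr K(\hat p^{k+1},T^{k+1})$ and $u:=\hat v^{k+1}$, and increase $\mathtt E$ by 1.

We claim that every iteration starting with $\mathtt A<24n$ preserves the relations
$$u\in\mathscr R\supset\mathscr K(\hat p^k,T^k),\qquad|u|^2\le\gamma(\mathtt A+\mathtt E),\qquad|\hat v^k|^2\le\gamma(\mathtt A+\mathtt E+1),\qquad\mathtt E\le6n.\tag{17}$$
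They hold initially. At the start of such an iteration,
$$|\hat v^k|^2+\gamma\le31n\gamma\le(270\kappa)^2n\le S^2.\tag{18}$$
So Section 3 and Lemmas 5.1 and 5.2 apply, and the inclusion in (17) persists. There are three possibilities for the new subgradient.

- In Step 3, $|\hat v^{k+1}|\le|\hat v^k|$.
- In Step 4 with case (a), $|\hat v^{k+1}|^2\le|u|^2+\gamma$.
- In a costly iteration, $|\hat v^{k+1}|^2\le|\hat v^k|^2+\gamma$, and $\mathtt A$ increases.

Each preserves the bound on $\hat v^k$ in (17). A renewal preserves the bound on $u$, because $\mathtt E$ increases. Finally, every reference set satisfies $B_\beta(u)\subset\mathscr R\subset B_{S+\beta}(0)$. Hence
$$s^{\mathtt E}\le(1+S/\beta)^n=(1+12ns^4)^n\le s^{6n},$$
which completes the proof of the claim.

The index in Step 4 is drawn after the oracle has answered. By Lemma 5.2, each of the first $24n$ costly iterations therefore produces a renewal with conditional probability at least $1/2$. If $\mathtt A$ reaches $24n$, at most $6n$ of them have done so. The probability of this is at most that of obtaining at most $6n$ heads in $24n$ fair tosses, which is at most $e^{-3n}$ by Hoeffding's inequality. Outside this event, (18) holds for all $k$.

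The method stops after $\lceil\log(D/\Delta)/\log\rho\rceil$ iterations. Each uses $\mathtt{Prox}$ at most $P(1+\rho^2)+1+H^2\rho^2=O(n^{12})$ times, so (i) follows from Lemma 2.1.

If $\Delta=0$, then $|\hat p^{k+1}-\hat p^k|\le2HST^k$ and $|\hat x^k-\hat p^k|\le\kappa T^k$. Both sequences thus converge R-linearly to the same point. It is $\eta$-critical because $\partial F$ has closed graph. □

### 5.3. Nonconvex functions

Suppose now that $f+\frac\mu2|\cdot|^2$ satisfies (2) for a known $\mu>0$. If $f$ is lower-$\mathscr C^2$ near $C$, such a $\mu$ exists by [RW98, Thm. 10.33] and compactness. Subdifferentials are understood as in [RW98], and we still have $\partial F=\partial f+N_C$.

**Corollary 5.4** (Lower-$\mathscr C^2$ functions). *Under this assumption, let $x^0\in C$ and $0<\Delta\le D/2$. With probability at least $1-e^{-3n}$, one can achieve (5) with $\eta=1200\sqrt n\,\bar\varepsilon$ using*
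$$O\Big(\Big[\frac{n\mu\,(f(x^0)-\min_Cf)}{\bar\varepsilon^2}+n^{13}\log\frac D\Delta\Big]\log\frac{G+2\mu D}{\bar\varepsilon}\Big)$$
*calls. For $\Delta=0$, with the same probability, the centers converge R-linearly to an $\eta$-critical point.*

*Proof.* Let $q(x)$ minimize $F+\mu|\cdot-x|^2$. Apply Lemma 2.1 to the convex function $f+\frac\mu2|\cdot-x^i|^2$, with $y=x^i$ and $t=1/\mu$. This gives $x^{i+1}$ within $\kappa/\mu$ of $q^{i+1}:=q(x^i)$. With $q^0:=x^0$, minimality yields
$$f(q^{i+1})+\mu|q^{i+1}-x^i|^2\le f(q^i)+\kappa^2/\mu.$$
As long as $|x^{i+1}-x^i|>3\kappa/\mu$, the value $f(q^i)$ drops by at least $3\kappa^2/\mu$ per step. So, after at most $1+\mu(f(x^0)-\min_Cf)/(3\kappa^2)$ steps, we have a point $x$ with $|q(x)-x|\le4\kappa/\mu$.

Now apply Theorem 5.3 to the $\mu$-strongly convex function $f+\mu|\cdot-x|^2$. Its witnesses $(p,v)$ satisfy $|v|\le270\sqrt n\,\kappa$ and $|p-q(x)|\le|v|/\mu$. The vector $v-2\mu(p-x)$ belongs to $\partial F(p)$, and its norm is at most $3|v|+8\kappa\le1200\sqrt n\,\bar\varepsilon$. □

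## 6. A lower bound for all methods

In this section a method may be randomized, may compute without limit, and may call the oracle anywhere in $\mathbb R^n$. We take $C=[-R,R]^n$ and assume that
$$\boxed{\ \bar\sigma>0,\qquad1\le K\le\frac{\sqrt n}{25},\qquad\Lambda:=\ln\frac r\Delta\ge n^6,\quad\text{where }r:=\min\Big\{R,\frac{\bar\sigma}{\bar\varepsilon}\Big\}.\ }\tag{19}$$
Set
$$q:=\Big\lfloor\frac n{(25K)^2}\Big\rfloor,\quad b:=\lceil\Lambda^{1/6}\rceil,\quad J:=b^2,\quad\delta:=b^{-n},\quad h:=\frac{\bar\varepsilon}{6\sqrt q},\quad\Gamma:=b^{14n^2J}.$$
Then $b\ge n\ge625$ and $1\le q\le n/625$. Since $42\ln b\le b/2$, we have $3n\ln\Gamma\le n^3b^3/2\le\Lambda$. That is,
$$\Delta\le r\,\Gamma^{-3n}.\tag{20}$$

### 6.1. The hard function

Each coordinate has a smoothed kink, whose position is given by $J$ random digits. A clock runs through the coordinates, and each correct digit advances it by the current price. A fully correct coordinate raises the price for the next one, and a wholly wrong coordinate lowers it.

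A method will be able to advance the clock by only two units per call. Prices therefore stay moderate, and many coordinates remain wrong. Yet the oracle needs to misreport only a few of them.

Fix smooth functions $\chi,\phi:\mathbb R\to[0,1]$ whose first two derivatives are bounded by $100$, with the following properties. The function $\chi$ vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. The function $\phi$ equals 1 on $[-3,3]$ and vanishes outside $(-4,4)$.

Take numbers $u_{j,t,i}\in[0,1]$, called *keys*, for $1\le j\le n$, $1\le t\le J$ and $i\in\mathbb Z$. For $y\in\mathbb R^n$, start from the clock $c_1:=0$ and the price $w_1:=1$. With $\theta_{j,0}:=0$, define recursively
$$\begin{aligned}
a_{j,t}&:=c_j+tw_j,&\theta_{j,t}&:=\theta_{j,t-1}+\delta^t\sum_i\chi(a_{j,t}-i)\,u_{j,t,i},\\
z_{j,t}&:=\phi\Big(\frac{y_j-\theta_{j,t}}{\delta^{t+1}}\Big),&m_j&:=\sum_{t=1}^Jz_{j,t},\\
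c_{j+1}&:=c_j+m_jw_j,&w_{j+1}&:=(w_j+m_jw_j)/b.
\end{aligned}\tag{21}$$
Write $\theta_j:=\theta_{j,J}$. This is a smooth function of $y_1,\dots,y_{j-1}$. For $t\le t'$ we have $0\le\theta_{j,t'}-\theta_{j,t}\le2\delta^{t+1}$. Consequently,
$$|y_j-\theta_{j,t}|\le3\delta^{t+1}\quad\Longrightarrow\quad z_{j,1}=\dots=z_{j,t}=1\quad\Longrightarrow\quad m_j\ge t.\tag{22}$$

Let $\Psi$ be a smooth convex function with $\Psi(\xi)=|\xi|$ for $|\xi|\ge\delta^{J+1}$; in particular, $|\Psi'|\le1$. With $r_j:=r\Gamma^{-3(j-1)}$ and $y_j:=x_j/r_j$, define
$$f(x):=h\sum_{j=1}^nr_j\Big[\Psi\big(y_j-\theta_j(y)\big)+\tfrac14\sqrt{1+y_j^2}\,\Big].\tag{23}$$

**Proposition 6.1** (Convexity). *For every choice of keys, $f$ is convex and $\mathscr C^\infty$, and*
$$\Big|\frac{\partial f}{\partial x_j}(x)-h\Psi'(y_j-\theta_j)-\frac{hy_j}{4\sqrt{1+y_j^2}}\Big|\le\frac h{4\sqrt n}.\tag{24}$$

*Proof.* Say that a function of $y$ has *order* $\lambda\ge1$ if its gradient and Hessian have norms at most $\lambda$ and $\lambda^2$ everywhere. Put $X:=b^{2nJ}$. By the chain and product rules, each of the following operations multiplies the order by at most $X$:

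- a linear combination whose coefficients have absolute sum at most $X$;
- composition with a function whose first two derivatives are bounded by $200$;
- a product of two functions bounded by $X/2$.

We have $m_j\le J$ and $w_j\le(b+1)^n$. So (21) leads from $(c_j,w_j,y_j)$ to $(c_{j+1},w_{j+1})$ in seven such operations, passing through $\theta_j$. Hence every $\theta_j$ has order $X^{7n}=\Gamma$.

The terms omitted in (24) have total size at most $h\sum_{l>j}(r_l/r_j)\Gamma\le2h/\Gamma^2$. This proves (24).

For convexity, work in the variables $y$. If $|y_i|>1$, all the $z_{i,t}$ vanish near $y$, so locally no $\theta_j$ depends on $y_i$. Since $\Psi''\ge0$ and $|\Psi'|\le1$, the second derivative of $\Psi(y_j-\theta_j)$ in a direction $\xi$ is at least
$$-\Gamma^2\sum_{i<j,\ |y_i|\le1}\xi_i^2.$$
For $|y_i|\le1$, the second derivative of $\frac14\sqrt{1+y_i^2}$ is at least $1/12$. Convexity follows because $\Gamma^2\sum_{j>i}r_j\le2r_i/\Gamma\le r_i/12$. □

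Call a point *early* if $1+c_{n+1}\le b^q$. Since $m_jw_j\le c_{n+1}$, induction in (21) shows that at an early point
$$w_j\le1+c_{n+1}\le b^q\qquad\text{for all }j\le n+1.\tag{25}$$

**Proposition 6.2** (Early points are not critical). *No early point satisfies (6) with $\eta=K\bar\varepsilon$.*

*Proof.* Let $x$ be early. Call $j$ *solved* if $|y_j-\theta_j|\le3\delta^{J+1}$. By (22), a solved coordinate has $w_{j+1}\ge bw_j$. Every coordinate has $w_{j+1}\ge w_j/b$. If $\nu$ coordinates are solved, (25) gives $b^{2\nu-n}\le b^q$. So at least $(n-q)/2\ge n/4$ coordinates are unsolved.

Let $j$ be unsolved. By (20), a change of at most $\Delta$ in $x$ changes $y$ by at most $\Gamma^{-3}$. It therefore changes $y_j-\theta_j$ by at most $1/\Gamma\le\delta^{J+1}$. Thus $\Psi'(y_j-\theta_j)$ is constantly $1$ or constantly $-1$ on $B_\Delta(x)$. By (24), $\partial f/\partial x_j$ has that same sign on the ball, and has size at least $h/2$.

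A normal vector to $C$ at a point of the ball has a nonzero $j$-th component only if $|y_j|\ge1$ there. That component then has the sign of $y_j$, which is the sign of $y_j-\theta_j$.

So every element of $\partial^G_\Delta F(x)$ has $j$-th component of size at least $h/2$, for each unsolved $j$. Its norm is at least
$$\frac{h\sqrt n}4=\frac{\bar\varepsilon}{24}\sqrt{\frac nq}>K\bar\varepsilon.\qquad\square$$

### 6.2. The oracle

At a point that is not early, the oracle is exact. At an early point, let $t_j$ be the number of $t\in\{1,\dots,J\}$ with $a_{j,t}\le c_{n+1}+1$. The oracle returns
$$f_x:=h\sum_jr_j\Big[\Psi(y_j)+\tfrac14\sqrt{1+y_j^2}\,\Big],\qquad(g_x)_j:=h\Psi'(y_j-\theta_{j,t_j})+\frac{hy_j}{4\sqrt{1+y_j^2}}.\tag{26}$$

**Proposition 6.3** (Error bound). *For every choice of keys, this oracle satisfies (4) with $G=9K\bar\varepsilon$.*

*Proof.* Since $q\ge n/(1250K^2)$, every returned vector has norm at most $\frac32h\sqrt n\le9K\bar\varepsilon$. It remains to bound the errors at an early point. The error in value is at most $2\delta h\sum_jr_j\le\bar\varepsilon r\le\bar\sigma$.

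Call $j$ *uncertain* if $t_j<J$ and $|y_j-\theta_{j,t_j}|\le3\delta^{t_j+1}$. For any other $j$, either $\theta_{j,t_j}=\theta_j$, or the numbers $y_j-\theta_{j,t_j}$ and $y_j-\theta_j$ have the same sign and size at least $\delta^{J+1}$. In both cases $\Psi'(y_j-\theta_{j,t_j})=\Psi'(y_j-\theta_j)$.

Let $j$ be uncertain. Then $m_j\ge t_j$ by (22), so $c_{j+1}+w_j\ge a_{j,t_j+1}>c_{n+1}+1$. In other words,
$$w_j>1+\sum_{l>j}m_lw_l.\tag{27}$$
It follows that $w_{l+1}\le(w_l+w_j)/b$ for $l>j$. Starting from $w_{j+1}\le(b+1)w_j$, we obtain $w_{j+2}\le2w_j$, and then
$$w_l\le3w_j/b\le b^{-1/2}w_j\qquad\text{for all }l\ge j+3.$$

So the price drops by a factor of at least $\sqrt b$ over every three uncertain coordinates. By (25) and (27), their prices lie in $(1,b^q]$. Hence there are at most $6q$ of them. Together with (24), this gives
$$|g_x-\nabla f(x)|\le2h\sqrt{6q}+h/4\le6h\sqrt q=\bar\varepsilon.\qquad\square$$

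### 6.3. The number of calls

**Theorem 6.4** (Lower bound). *Assume (19), and consider a method that makes at most*
$$N\le\Lambda^{\,n/(100K)^2}$$
*calls. There are a convex $\mathscr C^\infty$ function $f$ and an oracle satisfying (4), with $G=9K\bar\varepsilon$, for which the output satisfies (6) with $\eta=K\bar\varepsilon$ with probability at most $e^{-n}$.*

*Proof.* Draw the keys independently and uniformly from $[0,1]$. Denote the queries by $x^0,\dots,x^{N-1}$ and the output by $x^N$. Since $N\le\Lambda^{q/8}$ and $\Lambda^{q/24}\ge5$, we have $2N+2\le\Lambda^{q/6}\le b^q$.

We compare the true run with a simulated run that uses the same random seed. At its $k$-th point $x^k$, the simulation evaluates (21) with one change: it sets $z_{j,t}:=0$ whenever $a_{j,t}\ge2k+1$. It then answers by (26).

In this modified recursion, either $c_{j+1}=c_j$, or $c_{j+1}\le a_{j,t}$ for the largest $t$ with $z_{j,t}\ne0$. Therefore
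$$c_{n+1}<2k+1.\tag{28}$$
So the simulated answer uses $\theta_{j,t}$ only when $a_{j,t}<2k+2$, and it involves only keys with $i\le2k+2$. By induction, the simulated $x^k$ is determined by the seed and the keys with $i\le2k$.

Say that a *hit* occurs at $(k,j,t)$ if, in the simulation at $x^k$,
$$a_{j,t}\ge2k+1\quad\text{and}\quad|y_j-\theta_{j,t}|<4\delta^{t+1}.$$
Fix $(k,j,t)$, and condition on the seed and on all keys except the $u_{j,t,i}$ with $i>2k$. This fixes $x^k$, $a_{j,t}$ and $\theta_{j,t-1}$. If $a_{j,t}\ge2k+1$, the sum $\sum_i\chi(a_{j,t}-i)u_{j,t,i}$ involves only the remaining keys. One of its weights is at least $1/2$, so it has density at most 2. A hit requires this sum to fall in a given interval of length $8\delta$.

Thus the probability that any hit occurs is at most
$$16\delta\,nJ(N+1)\le8n\,b^{q+2-n}\le e^{-n}.$$

Suppose that there is no hit. By induction on $j$, the modified recursion agrees with (21) at every simulated point. By (28), all these points are early. So the true oracle gives the simulated answers, and the two runs coincide. The output is early, and it violates (6) by Proposition 6.2.

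The probability of success, averaged over the keys, is therefore at most $e^{-n}$. Hence it is at most $e^{-n}$ for some fixed choice of keys. □

To combine the two bounds, fix $a\ge1$. Call $K\ge1$ *attainable with degree $a$* in dimension $n$ if the following holds for all data $C,\bar\sigma,\bar\varepsilon,G$. For all small $\Delta$, some method achieves (5) with $\eta=K\bar\varepsilon$, with probability at least $1/2$ for every convex $f$ and every oracle (4), using at most $A\ln^a(1/\Delta)$ calls. The constant $A$ may depend on $n$ and on the data.

**Corollary 6.5** (The threshold). *The infimum $K_a(n)$ of the attainable factors satisfies*
$$\frac1{100}\sqrt{\frac na}\ \le\ K_a(n)\ \le\ 400\sqrt n.$$
*The same bounds hold with (6) in place of (5).*

*Proof.* The upper bound is Theorem 5.3. If $1\le K<\sqrt{n/a}/100$, the exponent in Theorem 6.4 exceeds $a$, and we let $\Delta\to0$. □

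## 7. Concluding remarks

For convex functions with non-vanishing errors, the level of criticality that can be reached eventually and the level that can be reached at a linear rate differ by a factor of order $\sqrt n$. Allowing any fixed power of $\log(1/\Delta)$ calls does not change this order.

The hard functions are smooth and convex, so the lower bound applies to every method for the classes considered in [HSS12, Nol13, HSS16], whatever its bundle management. The upper bound covers lower-$\mathscr C^2$ functions. Some such restriction is needed, because for general Lipschitz functions (5) requires exponentially many calls even with an exact oracle [KS21].

The method of Section 4 is meant to identify the threshold. Its constants and its power of $n$ are far from practical, and only oracle calls are counted. We do not know whether a deterministic method can reach $O(\sqrt n\,\bar\varepsilon)$ at a linear rate. We also do not know whether the exponent $n/K^2$ in Theorem 6.4 has the right order when $K$ is much smaller than $\sqrt n$.
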